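\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\normtwo}[1]{\left\|#1\right\|_2}
\newcommand{\norminf}[1]{\left\|#1\right\|_\infty}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}

\title{Robust Learning of Bayesian Networks in Nearly-Linear Time:\\
A Short Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng and Lin showed that a binary Bayesian network with a known graph can be
learned in nearly-linear time, with error independent of the dimension, even if
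an adversary replaces an $\eps$-fraction of the samples. Their proof reduces the
problem to robust mean estimation and invokes an estimator built on matrix
multiplicative weights.

We give a short proof of their theorem that relies only on textbook
inequalities. A column-by-column bound on one matrix lets us work with the
samples unscaled and uncentered, and a basic random filter then takes the place
of the mean estimator. The error guarantee is the same, and the assumptions on
the network and on the sample size are weaker.
\end{abstract}

\section{Introduction}

A Bayesian network describes a high-dimensional distribution by a directed
acyclic graph and a table of conditional probabilities~\cite{KF09}. If the graph
is known and the data are clean, the table can be learned by
counting~\cite{Das97}. We are concerned with data of the following kind.

\begin{definition}[$\eps$-Corruption]
Draw $N$ independent samples from $P$. An adversary who knows $P$, the samples,
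and the learning algorithm overwrites at most $\eps N$ of the samples in any way
it likes. The result is called an \emph{$\eps$-corrupted} set of samples
from~$P$.
\end{definition}

On such data the error of counting grows with the number $d$ of variables.
Cheng, Diakonikolas, Kane, and Stewart~\cite{CDKS18} obtained
dimension-independent error in time $\widetilde O(Nd^2/\eps)$, and Cheng and
Lin~\cite{CL21} brought the time down to $\widetilde O(Nd)$. Their argument
rests on the robust mean estimator of Dong, Hopkins, and Li~\cite{DHL19}. That
estimator has a substantial analysis of its own, and much of~\cite{CL21} is
spent on meeting its hypotheses. This suggests a question:

\begin{quote}\em
Is there a short proof of the nearly-linear time guarantee from first
principles?
\end{quote}

\subsection{Our Results and Contributions}

We give such a proof. Below, $m$ is the number of entries in the table, every
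entry lies in $[c,1-c]$, and every assignment to the parents of a node has
probability at least $\alpha$.

\begin{theorem}[informal version of Theorem~\ref{thm:main}]
Suppose that $\alpha$ is at least a large constant times $\eps$. From
$N=\Omega(m/\eps^2)$ $\eps$-corrupted samples of $P$, one can compute in time
$\widetilde O(Nd)$ a Bayesian network $Q$ with
$\dtv(P,Q)=O(\eps\sqrt{\log(1/\eps)}/\sqrt{\alpha c})$.
\end{theorem}

The main theorem of~\cite{CL21} has the same conclusion, and assumes
$\alpha=\Omega\bigl((\eps\sqrt{\log(1/\eps)})^{2/3}c^{-1/3}\bigr)$ and
$N=\Omega(m\log(m/\eps)/\eps^2)$. For small $\eps$ these assumptions imply ours.

\paragraph{Our Contributions.}
Like~\cite{CL21}, we repeatedly improve a guess $q$ for the table. The ingredient
that appears to be new is a sharper bound on how an error in $q$ affects the
second moments of the good samples (Lemma~\ref{lem:stable}). Its proof takes a
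few lines, and it makes the rescaling of coordinates in~\cite{CL21} unnecessary.
We also bypass mean estimation. Each iteration deletes some samples and counts
again, so we need neither centered moments nor a first-moment stability
condition at $q$. The first guess is arbitrary, and Pinsker's inequality replaces
the induction over nodes that bounds total variation distance in~\cite{CL21}.

The deletion step is analyzed in full in Section~\ref{sec:filter}. It uses no
sample weights, matrix exponentials, regret bounds, Johnson--Lindenstrauss
sketches, or eigenvalue estimates. The only outside facts in the paper are the
inequalities of Pinsker, Hoeffding, and Bernstein, and the usual net of the
sphere.

\subsection{Related Work}

\paragraph{Robust Learning of Bayesian Networks.}
Efficient robust estimation in high dimensions began with~\cite{DKKLMS16,LRV16}.
For Bayesian networks, several ideas that we use are due to~\cite{CDKS18}: the
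expansion $f(x,q)$ of a sample, its diagonal covariance and subgaussian tails,
the fact that the off-diagonal part of the second moment reveals the bad
samples, and the output of the empirical table of a filtered set.
From~\cite{CL21} we take the outer loop, which holds $q$ fixed during a call to
an input-sparsity time subroutine and gains a constant factor per call.

\paragraph{Fast Filters.}
After the first nearly-linear time robust mean estimators~\cite{CDG19,DHL19},
matrix multiplicative weights was replaced by a trace-of-power potential
in~\cite{DKKLT22} (see also~\cite{JLST21}), with the help of a trace inequality
from~\cite{JLT20}. This potential was applied to a shifted covariance matrix
in~\cite{DKPP22}, and with one random direction per round in~\cite{DKPP23}.
Deleting a point with probability proportional to its score goes back
to~\cite{XCM13}; see~\cite{DK19} for randomized filtering of the highest scores.
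Our filter is assembled from these ideas, and what we add to them is a short
analysis. Substituting the estimator of~\cite{DKPP22} into~\cite{CL21} would
leave the whole reduction in place, and would still bring in soft weights,
sketching, and a moving center.

\paragraph{Organization.}
Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:overview} outlines
the argument and states its two key lemmas, which are proved in
Sections~\ref{sec:stable} and~\ref{sec:filter}. Section~\ref{sec:main} contains
the algorithm and the main theorem. Appendix~\ref{app:good} supplies the
concentration bounds.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Bayesian Networks.}
Let $H$ be a directed acyclic graph on the nodes $1,\dots,d$, listed in
topological order. For a node $i$ and an assignment $a$ to its parents, the
\emph{parental configuration} $\Pi_{i,a}$ is the set of $x\in\{0,1\}^d$ that
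agree with $a$. We number the pairs $(i,a)$ by $k\in[m]$. The \emph{Bayesian
network} $P$ with graph $H$ and \emph{table} $p\in[0,1]^m$ generates
$X_1,\dots,X_d$ in order, setting $X_i=1$ with probability $p_{i,a}$ when the
parents of $i$ have received the values $a$. Put
$\pi_k=\Pr_{X\sim P}[X\in\Pi_k]$ and $\alpha=\min_k\pi_k$. The network is
\emph{$c$-balanced} if $p\in[c,1-c]^m$.

\paragraph{Notation.}
The symbol $\normtwo{\cdot}$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is
the Frobenius norm, $\circ$ is the entrywise product, $\preceq$ is the positive
semidefinite order, and $t_+=\max(t,0)$.

The $N$ samples before corruption form $G^\star$. The input is $S=G\cup B$, where
$G\subseteq G^\star$ consists of the untouched (\emph{good}) samples and $B$ of
the at most $\eps N$ overwritten (\emph{bad}) ones. Repeated points count as
distinct elements. We replace any input point outside $\{0,1\}^d$ by $0$, which
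affects only $B$. For a set $T$ of samples, let $\pi^T_k=|T\cap\Pi_k|/N$. Its
\emph{empirical table} $q^T$ has as its $(i,a)$ entry the average of $x_i$ over
$T\cap\Pi_{i,a}$, or $1/2$ if that set is empty.

\paragraph{Standing Assumptions.}
We set $K=10^4$ and $L=4\ln(1/\eps)$, and assume throughout that $L\ge12$, that
$\alpha\ge K\eps$, and that $\eps N$ is a positive integer.

\subsection{From Tables to Total Variation Distance}

\begin{lemma}
\label{lem:tv}
If $Q$ is a $c$-balanced Bayesian network with graph $H$ and table $q$, then
$\dtv(P,Q)\le\normtwo{\pi\circ(p-q)}/\sqrt{\alpha c}$.
\end{lemma}

\begin{proof}
Apply Pinsker's inequality, split $\ln(P(x)/Q(x))$ into one term per node, and
use $\ln t\le t-1$:
\[
2\dtv(P,Q)^2\le \mathrm{KL}(P\|Q)
=\sum_k\pi_k\Bigl(p_k\ln\frac{p_k}{q_k}+(1-p_k)\ln\frac{1-p_k}{1-q_k}\Bigr)
\le\sum_k\frac{\pi_k(p_k-q_k)^2}{q_k(1-q_k)}\;.
\]
Now use $q_k(1-q_k)\ge c/2$ and $\pi_k\le\pi_k^2/\alpha$.
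\end{proof}

\subsection{Expanding the Samples}

\begin{definition}[\cite{CDKS18,CL21}]
For $x\in\{0,1\}^d$ and $q\in[0,1]^m$, the vector $f(x,q)\in[-1,1]^m$ has entries
$f(x,q)_{i,a}=\mathbf 1[x\in\Pi_{i,a}]\,(x_i-q_{i,a})$.
\end{definition}

At most $d$ of these entries are nonzero. For a set $T$ of samples, define
\[
\mu_T(q)=\frac1N\sum_{x\in T}f(x,q)=\pi^T\circ(q^T-q)\;,\qquad
M_T(q)=\frac1N\sum_{x\in T}f(x,q)f(x,q)^\top\;.
\]
We divide by $N$ rather than $|T|$ so that both quantities are additive in $T$.
Cauchy--Schwarz, applied in the direction of $\mu_T(q)$, gives
\begin{equation}
\label{eq:cs}
\normtwo{\mu_T(q)}^2\le\frac{|T|}{N}\normtwo{M_T(q)}\;.
\end{equation}

\subsection{Conditions on the Good Samples}
\label{sec:cond}

Let $\Sigma=\diag(\pi\circ p\circ(1-p))$. The next lemma, proved in
Appendix~\ref{app:good}, is the only place where the randomness of the samples
enters.

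\begin{lemma}
\label{lem:good}
Let $N\ge C_0m/\eps^2$ for a large enough universal constant $C_0$. With
probability at least $19/20$,
\begin{gather}
\norminf{\pi^{G^\star}-\pi}\le\eps\;,\qquad
\normtwo{\mu_{G^\star}(p)}\le\eps\;,\qquad
\normtwo{M_{G^\star}(p)-\Sigma}\le\eps\;,\label{eq:whole}\\
\intertext{and for all $\beta\ge\eps$ and all $R\subseteq G^\star$ with
$|R|\le\beta N$,}
\normtwo{M_R(p)}\le\beta L\;,\qquad
\normtwo{\mu_R(p)}\le\beta\sqrt L\;.\label{eq:small}
\end{gather}
\end{lemma}

A set $T\subseteq S$ with $|T\cap G|\ge(1-4\eps)N$ arises from $G^\star$ by at
most $4\eps N$ deletions and $\eps N$ insertions. For every such $T$,
\eqref{eq:whole} therefore gives
\begin{equation}
\label{eq:pi}
\norminf{\pi^T-\pi}\le5\eps\;,\qquad\text{and hence}\qquad
\pi_k/2\le\pi^T_k\le2\pi_k\quad\text{for all }k\;.
\end{equation}

\section{Overview of the Proof}
\label{sec:overview}

By Lemma~\ref{lem:tv}, we want a table $q$ with
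$\normtwo{\pi\circ(p-q)}=O(\eps\sqrt L)$. Suppose this error is currently at most
$\rho$, where $\rho$ is much larger than $\eps\sqrt L$. We look for a set $T$
that contains almost all of $S$ and for which $\normtwo{M_{T\cap B}(q)}$ is a
small multiple of $\rho^2/\eps$. By~\eqref{eq:cs}, the bad samples in $T$ then
contribute only a small multiple of $\rho$ to $\mu_T(q)$, and it will follow that
$q^T$ has error at most $\rho/2$. Two lemmas produce such a set.

\paragraph{Stability of $f(X,q)$.}
The first lemma says that the good samples have second moment close to the known
diagonal matrix
\[
D(q)=\diag\bigl(\pi^S\circ q\circ(1-q)\bigr)\;.
\]

\begin{lemma}
\label{lem:stable}
Assume \eqref{eq:whole} and \eqref{eq:small}. Let $q\in[0,1]^m$ satisfy
$\normtwo{\pi\circ(p-q)}\le\rho$. For every $U\subseteq G$ with
$|U|\ge(1-4\eps)N$,
\[
\normtwo{M_U(q)-D(q)}\le5\eps L+5\rho\sqrt L+2\rho^2/\alpha\;.
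\]
\end{lemma}

The middle term is the important one. In these unscaled coordinates, the bounds
of~\cite{CDKS18,CL21} give $\rho/\sqrt\alpha$ in its place. That is small
compared with $\rho^2/\eps$ only while $\rho\gg\eps/\sqrt\alpha$, so for small
$\alpha$ the iteration would stall too early. The term $\rho\sqrt L$ lets it
continue down to $O(\eps\sqrt L)$.

\paragraph{Filtering with Sparse Input.}
Once we subtract $D(q)$ from $M_T(q)$, what remains is essentially the second
moment of the bad samples. The second lemma makes this remainder small. It
concerns arbitrary vectors: we write $M_T=\frac1N\sum_{y\in T}yy^\top$, and
$\nnz(S)$ for the total number of nonzero entries in~$S$.

\begin{lemma}
\label{lem:filter}
Let $S=G\cup B$ consist of $N\ge m$ vectors in $[-1,1]^m$, with $|B|\le\eps N$.
Suppose that a diagonal matrix $D$ and a number $\gamma\ge\eps$ satisfy
\begin{equation}
\label{eq:hyp}
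\normtwo{M_U-D}\le\gamma\qquad
\text{for all }U\subseteq G\text{ with }|U|\ge(1-4\eps)N\;.
\end{equation}
Then, with probability at least $1-1/N-e^{-\eps N/6}$, the set $T\subseteq S$
returned by $\textsc{Filter}(S,D,\eps,\gamma)$ (Algorithm~\ref{alg:filter})
satisfies
\begin{equation}
\label{eq:success}
|T|\ge(1-3\eps)N\qquad\text{and}\qquad\normtwo{M_{T\cap B}}\le48\gamma\;.
\end{equation}
The running time is $O((\nnz(S)+N)\log^3N)$, whether or not \eqref{eq:hyp} holds.
\end{lemma}

As usual, arithmetic operations and draws of uniform or Gaussian random numbers
have unit cost.

\section{Stability of \texorpdfstring{$f(X,q)$}{f(X,q)}}
\label{sec:stable}

Changing $p$ to $q$ adds a cross term and a quadratic term to the second moment.
Each column of the cross term is a multiple of a sum of the vectors $f(x,p)$ over
some of the good samples, and \eqref{eq:small} controls every such sum.

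\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Write $f(x,q)=f(x,p)+h(x)$, where $h(x)_k=\mathbf 1[x\in\Pi_k]\,(p_k-q_k)$. Then
\[
M_U(q)=M_U(p)+W+W^\top+V\;,\qquad
W=\frac1N\sum_{x\in U}f(x,p)h(x)^\top\;,\qquad
V=\frac1N\sum_{x\in U}h(x)h(x)^\top\;.
\]
The $k$-th column of $W$ is $(p_k-q_k)\,\mu_{U\cap\Pi_k}(p)$. By~\eqref{eq:pi} we
have $|U\cap\Pi_k|\le2\pi_kN$, so \eqref{eq:small} with $\beta=2\pi_k$ bounds the
norm of this column by $2\sqrt L\,\pi_k|p_k-q_k|$. Hence
\[
\normtwo{W}\le\|W\|_F\le2\rho\sqrt L\;.
\]
The matrix $V$ is positive semidefinite, so
\[
\normtwo V\le\tr V=\sum_k\pi^U_k(p_k-q_k)^2
\le2\sum_k\pi_k(p_k-q_k)^2\le2\rho^2/\alpha\;.
\]
Since $M_U(p)=M_{G^\star}(p)-M_{G^\star\setminus U}(p)$, conditions
\eqref{eq:whole} and \eqref{eq:small} give
$\normtwo{M_U(p)-\Sigma}\le\eps+4\eps L$. Finally, $t(1-t)$ is $1$-Lipschitz on
$[0,1]$, so
\[
\normtwo{\Sigma-D(q)}\le\max_k\bigl(|\pi_k-\pi^S_k|+\pi_k|p_k-q_k|\bigr)
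\le5\eps+\rho\;.
\]
Altogether,
$\normtwo{M_U(q)-D(q)}\le(4L+6)\eps+(4\sqrt L+1)\rho+2\rho^2/\alpha$, which gives
the claim because $L\ge12$.
\end{proof}

\section{Learning the Network in Nearly-Linear Time}
\label{sec:main}

We now state the main theorem formally and derive it from
Lemmas~\ref{lem:stable} and~\ref{lem:filter}. It contains Theorem~5.1
of~\cite{CL21}: the assumption there gives $\alpha=\Omega(\eps^{2/3})$, which
exceeds $C_0\eps$ for small~$\eps$.

\begin{theorem}
\label{thm:main}
There are universal constants $\eps_0,C_0>0$ with the following property. Let
$0<\eps<\eps_0$, and let $P$ be a $c$-balanced Bayesian network on $\{0,1\}^d$
with graph $H$ and $\alpha\ge C_0\eps$. On an $\eps$-corrupted set of
$N\ge C_0m/\eps^2$ samples from $P$, Algorithm~\ref{alg:main} runs in time
$O(Nd\log^4N)$, and with probability at least $9/10$ its output $Q$ satisfies
\[
\dtv(P,Q)=O\Bigl(\eps\sqrt{\log(1/\eps)}\big/\sqrt{\alpha c}\Bigr)\;.
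\]
\end{theorem}

Before running the algorithm we round $\eps$ up to a multiple of $1/N$. This at
most doubles $\eps$ and affects only the constants. The standing assumptions then
hold for suitable $\eps_0$ and $C_0$.

\begin{algorithm}[ht]
\caption{Filter and Recount}
\label{alg:main}
\SetKwInOut{Input}{Input}
\Input{The graph $H$, the corrupted samples $S$, and the numbers $\eps$ and $c$.}
$q\gets(1/2,\dots,1/2)$ and $\rho\gets\sqrt m$\;
\While{$\rho\ge K\eps\sqrt L$}{
  $\gamma\gets12\rho^2/(K\eps)$\;
  $T\gets$ the samples whose vectors are kept by
  $\textsc{Filter}\bigl(\{f(x,q)\}_{x\in S},D(q),\eps,\gamma\bigr)$\;
  $q\gets q^T$ and $\rho\gets\rho/2$\;
}
Move each $q_k$ to the nearest point of $[c,1-c]$\;
\Return{the network $Q$ on $H$ with table $q$}\;
\end{algorithm}

\begin{lemma}[Halving the Error]
\label{lem:halve}
Assume \eqref{eq:whole} and \eqref{eq:small}, and suppose that an iteration of
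Algorithm~\ref{alg:main} begins with $\normtwo{\pi\circ(p-q)}\le\rho$. Then
$\normtwo{\pi\circ(p-q^T)}\le\rho/2$ with probability at least
$1-1/N-e^{-\eps N/6}$.
\end{lemma}

\begin{proof}
Because $\rho\ge K\eps\sqrt L$ and $\alpha\ge K\eps$, each of $\eps L$,
$\rho\sqrt L$, and $\rho^2/\alpha$ is at most $\rho^2/(K\eps)=\gamma/12$. So
$\gamma\ge\eps$, and Lemma~\ref{lem:stable} gives \eqref{eq:hyp}. By
Lemma~\ref{lem:filter}, \eqref{eq:success} holds with the stated probability. In
that case $|T\cap G|\ge(1-4\eps)N$. We decompose
\[
\pi^T\circ(q^T-p)=\mu_T(p)
=\mu_{G^\star}(p)-\mu_{G^\star\setminus(T\cap G)}(p)
+\mu_{T\cap B}(q)+\pi^{T\cap B}\circ(q-p)\;.
\]
The first two terms are bounded by \eqref{eq:whole} and \eqref{eq:small}, and the
third by \eqref{eq:cs} and \eqref{eq:success}. For the fourth we use
$\pi^{T\cap B}_k\le\eps\le\pi_k/K$. This gives
\[
\normtwo{\pi^T\circ(q^T-p)}
\le\eps+4\eps\sqrt L+\sqrt{48\eps\gamma}+\frac\rho K
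\le\Bigl(\frac6K+\frac{24}{\sqrt K}\Bigr)\rho\le\frac\rho4\;.
\]
The lemma follows, since $\pi_k\le2\pi^T_k$ by~\eqref{eq:pi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:good}, conditions \eqref{eq:whole} and \eqref{eq:small} hold
with probability at least $19/20$. Fix such samples and any corruption of them.
Initially $\normtwo{\pi\circ(p-q)}\le\sqrt m=\rho$. There are at most
$\log_2(\sqrt m/\eps)\le\log_2N$ iterations, each with fresh randomness, and
$\eps N\ge\sqrt N$. By Lemma~\ref{lem:halve}, the inequality
$\normtwo{\pi\circ(p-q)}\le\rho$ survives all of them except with probability
$(1/N+e^{-\sqrt N/6})\log_2N$, which is at most $1/20$ when $C_0$ is large. The
loop then ends with
\[
\normtwo{\pi\circ(p-q)}\le K\eps\sqrt L\;.
\]
Since $p_k\in[c,1-c]$, moving $q_k$ into this interval does not increase
$|p_k-q_k|$. Lemma~\ref{lem:tv} now gives
$\dtv(P,Q)\le K\eps\sqrt L/\sqrt{\alpha c}$.

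A node has at most $\log_2m$ parents, so the $d$ configurations of every sample
can be listed in total time $O(Nd\log N)$. After that, the sparse vectors
$f(x,q)$, the diagonal of $D(q)$, and the table $q^T$ cost $O(Nd+m)=O(Nd)$ per
iteration. Each of the at most $\log_2N$ calls to \textsc{Filter} costs
$O(Nd\log^3N)$.
\end{proof}

\section{Filtering with Sparse Input}
\label{sec:filter}

This section proves Lemma~\ref{lem:filter}, and we work under its hypotheses. For
$T\subseteq S$, let
\[
A_T=M_T-D+\gamma I\;.
\]
Each round of the filter draws one random direction from a power of $A_T$ and
trims the points that are extreme in that direction.

\begin{algorithm}[ht]
\caption{$\textsc{Filter}(S,D,\eps,\gamma)$}
\label{alg:filter}
$T\gets S$ and $\ell\gets\lceil\log_2N\rceil$\;
\For{$9\ell^2$ rounds}{
  Draw $z\sim\mathcal N(0,I)$ and set $v\gets A_T^{\ell}z$\;
  Give each $y\in T$ the score $\tau_y=(v^\top y)^2$\;
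  \While{the $\min(\eps N,|T|)$ highest scores in $T$ sum to more than
  $4\gamma N\normtwo v^2$}{
    Delete one of these points from $T$, chosen with probability proportional to
    its score\;
  }
}
\Return{$T$}\;
\end{algorithm}

Call $T\subseteq S$ \emph{large} if $|T|\ge(1-3\eps)N$. For large $T$, we may
take $U=T\cap G$ in~\eqref{eq:hyp}, which gives
\begin{equation}
\label{eq:sandwich}
0\preceq M_{T\cap B}\preceq A_T\preceq M_{T\cap B}+2\gamma I\;.
\end{equation}
We first show that few points are deleted.

\begin{lemma}
\label{lem:few}
The output of Algorithm~\ref{alg:filter} is large with probability at least
$1-e^{-\eps N/6}$.
\end{lemma}

\begin{proof}
If $R\subseteq G$ and $|R|\le\eps N$, then
$M_R=M_G-M_{G\setminus R}\preceq2\gamma I$ by~\eqref{eq:hyp}. So at each deletion
the good candidates have total score at most $2\gamma N\normtwo v^2$, and the
deleted point is bad with probability at least $1/2$, whatever happened before.
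Pad the sequence of deletions with dummy steps that count as bad. The number of
bad steps among the first $3\eps N$ then stochastically dominates
$\mathrm{Bin}(3\eps N,1/2)$. If the output is not large, all of these steps are
real, so at most $|B|\le\eps N$ of them are bad. By Hoeffding's inequality,
$\Pr[\mathrm{Bin}(n,1/2)\le n/2-t]\le e^{-2t^2/n}$, this has probability at most
$e^{-\eps N/6}$.
\end{proof}

To measure progress, let $\Phi(T)=\tr A_T^{2\ell+1}$ if $T$ is large, and
$\Phi(T)=0$ otherwise. This is nonnegative by~\eqref{eq:sandwich}. Put
$\Lambda=m(24\gamma)^{2\ell+1}$.

\begin{lemma}
\label{lem:potential}
If a round begins with a given set $T$ and ends with $T'$, then
$\E[\Phi(T')]\le\frac34\Phi(T)+\frac14\Lambda$.
\end{lemma}

\begin{proof}
We may assume that $T$ is large, as otherwise $\Phi(T')=0$. Write $A=A_T$ and
$s_y=y^\top A^{2\ell}y$.

Suppose that $T'$ is also large, so that $0\preceq A_{T'}\preceq A$. If $u$ is a
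unit eigenvector of $A_{T'}$ with eigenvalue $\lambda$, then
$\lambda^{2\ell}\le(u^\top Au)^{2\ell}\le u^\top A^{2\ell}u$ by Jensen's
inequality. Multiply by $\lambda$, sum over an orthonormal eigenbasis, and
apply~\eqref{eq:sandwich} to $T'$:
\[
\Phi(T')\le\tr(A^{2\ell}A_{T'})
\le2\gamma\tr A^{2\ell}+\frac1N\sum_{y\in T'\cap B}s_y\;.
\]
The last expression is nonnegative, so it bounds $\Phi(T')$ even when $T'$ is not
large. Since $|T'\cap B|\le\eps N$, the stopping rule ensures that
$\sum_{y\in T'\cap B}\tau_y\le4\gamma N\normtwo v^2$. Using
$s_y\le\tau_y+(s_y-\tau_y)_+$, we obtain
\[
\Phi(T')\le2\gamma\tr A^{2\ell}+4\gamma\normtwo v^2
+\frac1N\sum_{y\in T\cap B}(s_y-\tau_y)_+\;.
\]
The right side no longer involves $T'$, and we take its expectation over $z$. We
have $\E\normtwo v^2=\tr A^{2\ell}$. The score $\tau_y$ is distributed as
$s_yg^2$ with $g\sim\mathcal N(0,1)$, and if $\varphi$ is the density of $g$,
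then
\[
\E(1-g^2)_+=\bigl[t\varphi(t)\bigr]_{-1}^{1}=\sqrt{2/(\pi e)}<1/2\;.
\]
Also $\frac1N\sum_{y\in T\cap B}s_y=\tr(A^{2\ell}M_{T\cap B})\le\Phi(T)$
by~\eqref{eq:sandwich}. Therefore
\[
\E[\Phi(T')]\le6\gamma\tr A^{2\ell}+\tfrac12\Phi(T)\;.
\]
Every $\lambda\ge0$ satisfies
$24\gamma\lambda^{2\ell}\le\max(\lambda,24\gamma)^{2\ell+1}
\le\lambda^{2\ell+1}+(24\gamma)^{2\ell+1}$. Summing over the eigenvalues of $A$
gives $6\gamma\tr A^{2\ell}\le\frac14(\Phi(T)+\Lambda)$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
By~\eqref{eq:sandwich}, $\normtwo{A_S}\le\eps m+2\gamma\le24\gamma\cdot2^\ell$,
so $\Phi(S)\le2^{3\ell^2}\Lambda$. Since $(3/4)^3<1/2$,
Lemma~\ref{lem:potential} shows that the output $T$ satisfies
\[
\E[\Phi(T)]\le(3/4)^{9\ell^2}\Phi(S)+\Lambda\le2\Lambda\;.
\]
If $T$ is large and $\normtwo{M_{T\cap B}}>48\gamma$, then \eqref{eq:sandwich}
gives $\Phi(T)>(48\gamma)^{2\ell+1}=2^{2\ell+1}\Lambda/m\ge2N\Lambda$. By
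Markov's inequality this has probability at most $1/N$. Together with
Lemma~\ref{lem:few}, this proves~\eqref{eq:success}.

For the running time, a product
$A_Tu=\frac1N\sum_{y\in T}(y^\top u)y-Du+\gamma u$ costs $O(\nnz(S)+N)$, as does
computing all the scores from $v$. In each round we sort the scores once and keep
those of the current candidates in a balanced binary tree of partial sums.
Sampling a candidate, deleting it, and inserting the next point in sorted order
then take time $O(\log N)$. A round has $\ell$ products and at most $N$
deletions, so it costs $O((\nnz(S)+N)\log N)$. There are $O(\log^2N)$ rounds.
\end{proof}

\begin{thebibliography}{DKK{\etalchar{+}}22}
\small

\bibitem[CDG19]{CDG19}
Y.~Cheng, I.~Diakonikolas, and R.~Ge.
High-dimensional robust mean estimation in nearly-linear time.
In \emph{SODA}, 2019.

\bibitem[CDKS18]{CDKS18}
Y.~Cheng, I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
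Robust learning of fixed-structure Bayesian networks.
In \emph{NeurIPS}, 2018. arXiv:1606.07384.

\bibitem[CL21]{CL21}
Y.~Cheng and H.~Lin.
Robust learning of fixed-structure Bayesian networks in nearly-linear time.
In \emph{ICLR}, 2021. Numbering follows arXiv:2105.05555.

\bibitem[Das97]{Das97}
S.~Dasgupta.
The sample complexity of learning fixed-structure Bayesian networks.
\emph{Machine Learning}, 29:165--180, 1997.

\bibitem[DHL19]{DHL19}
Y.~Dong, S.~B. Hopkins, and J.~Li.
Quantum entropy scoring for fast robust mean estimation and improved outlier
detection. In \emph{NeurIPS}, 2019. arXiv:1906.11366.

\bibitem[DK19]{DK19}
I.~Diakonikolas and D.~M. Kane.
Recent advances in algorithmic high-dimensional robust statistics.
arXiv:1911.05911, 2019.

\bibitem[DKK$^+$16]{DKKLMS16}
I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart.
Robust estimators in high dimensions without the computational intractability.
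In \emph{FOCS}, 2016.

\bibitem[DKK$^+$22]{DKKLT22}
I.~Diakonikolas, D.~M. Kane, D.~Kongsgaard, J.~Li, and K.~Tian.
Clustering mixture models in almost-linear time via list-decodable mean
estimation. In \emph{STOC}, 2022. arXiv:2106.08537.

\bibitem[DKPP22]{DKPP22}
I.~Diakonikolas, D.~M. Kane, A.~Pensia, and T.~Pittas.
Streaming algorithms for high-dimensional robust statistics.
In \emph{ICML}, 2022. arXiv:2204.12399.

\bibitem[DKPP23]{DKPP23}
I.~Diakonikolas, D.~M. Kane, A.~Pensia, and T.~Pittas.
Nearly-linear time and streaming algorithms for outlier-robust PCA.
In \emph{ICML}, 2023. arXiv:2305.02544.

\bibitem[JLST21]{JLST21}
A.~Jambulapati, J.~Li, T.~Schramm, and K.~Tian.
Robust regression revisited: Acceleration and improved estimation rates.
In \emph{NeurIPS}, 2021. arXiv:2106.11938.

\bibitem[JLT20]{JLT20}
A.~Jambulapati, J.~Li, and K.~Tian.
Robust sub-Gaussian principal component analysis and width-independent Schatten
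packing. In \emph{NeurIPS}, 2020.

\bibitem[KF09]{KF09}
D.~Koller and N.~Friedman.
\emph{Probabilistic Graphical Models: Principles and Techniques}.
MIT Press, 2009.

\bibitem[LRV16]{LRV16}
K.~A. Lai, A.~B. Rao, and S.~Vempala.
Agnostic estimation of mean and covariance. In \emph{FOCS}, 2016.

\bibitem[Ver12]{Ver12}
R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing: Theory and Applications}. Cambridge University
Press, 2012.

\bibitem[XCM13]{XCM13}
H.~Xu, C.~Caramanis, and S.~Mannor.
Outlier-robust PCA: The high-dimensional case.
\emph{IEEE Transactions on Information Theory}, 59(1):546--572, 2013.

\end{thebibliography}

\appendix

\section{Proof of the Conditions on the Good Samples}
\label{app:good}

We use three standard facts; for the last two see, e.g.,~\cite{Ver12}.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $\E Y=0$ and $Y$ takes values in an interval
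of length $b$, then $\E e^{tY}\le e^{t^2b^2/8}$ for all real $t$.
\item \emph{Bernstein's inequality.} If $\E e^{|Y|}\le2$ and $0<t\le1$, the
average of $N$ independent copies of $Y$ is within $t$ of $\E Y$ except with
probability $2e^{-c_0Nt^2}$, where $c_0>0$ is universal.
\item \emph{Nets.} There is a set $\mathcal C$ of at most $9^m$ unit vectors such
that $\normtwo A\le2\max_{v\in\mathcal C}|v^\top Av|$ for every symmetric
$m\times m$ matrix $A$.
\end{itemize}
The first step is the martingale argument of~\cite{CDKS18}.

\begin{lemma}
\label{lem:moments}
Let $X\sim P$, let $v\in\R^m$ be a unit vector, and let $Z=v^\top f(X,p)$. Then
$\E Z=0$, $\E Z^2=v^\top\Sigma v$, and $\E e^{Z^2}\le2$.
\end{lemma}

\begin{proof}
We have $Z=\sum_iY_i$ with $Y_i=v_{i,a}(X_i-p_{i,a})$, where $a$ is the
assignment that $X$ gives to the parents of $i$. Given $X_1,\dots,X_{i-1}$, the
assignment $a$ is fixed, and $Y_i$ has mean zero and variance
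$v_{i,a}^2p_{i,a}(1-p_{i,a})$. Thus the $Y_i$ are centered and uncorrelated,
which gives the first two claims. By Hoeffding's lemma,
\[
\E[e^{tY_i}\mid X_1,\dots,X_{i-1}]\le\exp\Bigl(\frac{t^2}8\sum_{a'}v_{i,a'}^2\Bigr)\;,
\]
so $\E e^{tZ}\le e^{t^2/8}$. For an independent $g\sim\mathcal N(0,1)$, it
follows that $\E e^{Z^2}=\E e^{\sqrt2gZ}\le\E e^{g^2/4}=\sqrt2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Each coordinate of $\pi^{G^\star}-\pi$ and of $\mu_{G^\star}(p)$ has mean zero
and variance at most $1/N$. By Markov's inequality for the squared Euclidean
norms, each of the first two bounds in~\eqref{eq:whole} fails with probability at
most $m/(N\eps^2)\le1/C_0$.

Fix $v\in\mathcal C$, let $Z_1,\dots,Z_N$ be the values of $v^\top f(x,p)$ on
$G^\star$, and put $\theta=\ln(1/\eps)=L/4\ge3$. By Lemma~\ref{lem:moments},
$\E e^{(Z_j^2-\theta)_+}\le1+e^{-\theta}\,\E e^{Z_j^2}\le e^{2\eps}$. Bernstein's
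inequality and the exponential Markov inequality show, respectively, that
\[
\Bigl|\frac1N\sum_jZ_j^2-v^\top\Sigma v\Bigr|\le\frac\eps2
\qquad\text{and}\qquad
\frac1N\sum_j(Z_j^2-\theta)_+\le3\eps\;,
\]
except with probability $2e^{-c_0N\eps^2/4}+e^{-\eps N}$. After a union bound
over $\mathcal C$, the total failure probability is at most
$2/C_0+9^m(2e^{-c_0C_0m/4}+e^{-C_0m})$, which is below $1/20$ for large $C_0$.

By the property of $\mathcal C$, the left inequality gives the third bound
in~\eqref{eq:whole}. If $|R|\le\beta N$ and $\beta\ge\eps$, the right inequality
gives $v^\top M_R(p)v\le\beta\theta+3\eps\le2\beta\theta$ for all
$v\in\mathcal C$. Hence $\normtwo{M_R(p)}\le\beta L$, and
$\normtwo{\mu_R(p)}\le\beta\sqrt L$ follows from~\eqref{eq:cs}.
\end{proof}

\end{document}
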